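\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Tn}{\mathbf{T}_n}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Rosenblatt and Hermite random fields]{Divisibility and indecomposability of Rosenblatt and Hermite random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an isotropic Gaussian random field on $\R^d$ whose correlation decays like $\|x\|^{-\alpha}$, and a function of it with Hermite rank $q\ge2$, where $0<\alpha<d/q$. Its normalized integrals over dilated domains converge to a random field indexed by the domain. We determine when this limit field is divisible. For $q\ge3$ it is indecomposable: it is not the sum of two independent non-degenerate fields. For $q=2$ it is infinitely divisible if and only if $\alpha\ge d-2$. When $q=2$ and $\alpha<d-2$, only its integer convolution powers exist, although all its one- and two-dimensional distributions are infinitely divisible. In particular, the Rosenblatt process is infinitely divisible, while every Hermite process of higher order is indecomposable. We also show that the Rosenblatt process is not self-decomposable.
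\end{abstract}

\maketitle

\noindent\textit{Keywords.} Fredholm determinant; Gindikin set; Hermite processes; indecomposable laws; infinite divisibility; loop measure; Riesz potential; Rosenblatt-type distribution.

\medskip
\noindent\textit{AMS subject classifications.} 60E07; 60G18; 60G60; 60G15; 47G40.

\section{Introduction}

This paper is concerned with the joint limit distribution, as $T\to\infty$, of the random integrals
\begin{equation}\label{int}
\frac{1}{T^{d-q\alpha/2}\mathcal{L}^{q/2}(T)}\int_{TD}\big[G(Y(x))-\E G(Y(x))\big]\,dx .
\end{equation}
Here $G$ has Hermite rank $q\ge2$, and $D$ runs over the bounded open subsets of $\R^d$ whose boundary is Lebesgue null. We call such sets \emph{domains}; they need not be connected. The field $Y$ satisfies the usual long-range dependence condition.

\medskip
\noindent\textbf{Condition A1.} $Y$ is a mean-square continuous stationary Gaussian field with mean zero, variance one and correlation function $\mathcal{L}(\|x\|)\|x\|^{-\alpha}$, where $\mathcal{L}$ varies slowly at infinity and $0<\alpha<d/q$.
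\medskip

By the non-central limit theorem \cite{DM,Taqqu75,Taqqu79} (see \cite{LO,LRT} for general domains), the limit of (\ref{int}) is a constant multiple of a multiple Wiener--It\^o integral $S_q(D)$, recalled in (\ref{Sj}) below. We refer to the family $S_q=\{S_q(D)\}$ as the \emph{Hermite field} of order $q$, and to $S_2$ as the \emph{Rosenblatt field}. For $d=1$, the process $t\mapsto S_q((0,t))$ is the Hermite process with self-similarity index $1-q\alpha/2$.

Leonenko, Ruiz-Medina and Taqqu \cite{LRT} proved that each variable $S_2(D)$ is infinitely divisible and self-decomposable, and belongs to the Thorin class. For $d=1$, see Veillette and Taqqu \cite{VT} and Maejima and Tudor \cite{MT}. These results come from an expansion in independent chi-squared variables. The expansion changes with $D$, so it does not describe the joint law, and it has no counterpart for $q\ge3$. The question of joint divisibility goes back to L\'evy \cite{Levy}, who showed that the rank-one Wishart distribution is indecomposable. Infinitely divisible squared Gaussian vectors and processes were characterized by Griffiths \cite{Griffiths}, Bapat \cite{Bapat}, and Eisenbaum and Kaspi \cite{EK}. Motivated by long-range dependence, Basse-O'Connor, Pedersen and Rohde \cite{BPR} studied pairs of sums of Gaussian squares.

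We settle the question for the fields $S_q$, for all $q\ge2$, $d\ge1$ and $0<\alpha<d/q$. There are three regimes.
\begin{itemize}
\item If $q\ge3$, the field is indecomposable: in any representation as a sum of two independent fields, one summand is deterministic. The summands are not assumed to be stationary, or to lie in a Wiener chaos.
\item If $q=2$ and $\alpha<d-2$, the convolution power of order $\theta>0$ exists only when $\theta$ is an integer. This covers every Rosenblatt field in dimension $d\ge4$.
\item If $q=2$ and $\alpha\ge d-2$, the field is infinitely divisible. This covers every Rosenblatt field in dimensions one and two.
\end{itemize}
Thus, in dimension three, there is a transition at $\alpha=1$. It cannot be detected from the divisibility of one or two variables $S_2(D)$, but it can from three.

The first two statements are our main results. The third is an instance of Le Jan's identification of Wick squares with occupation fields of Markov loops \cite{LeJan,LMR}, and we include its short proof.

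For $q\ge3$, we recover the fields of lower order from $S_q$ as limits of quadratic expressions, and show that a decomposition of $S_q$ is inherited by them. The first of these limits is a form of the known fact that quadratic variations of Hermite processes have Rosenblatt limits \cite{CTV}. For $q=2$, we obtain Wishart matrices of every size by exponential tilting, and apply Gindikin's theorem \cite{Gindikin}. Br\"and\'en \cite{Branden} used the same obstruction for permanents of arbitrary positive semidefinite matrices. Here the kernel is prescribed, and the work lies in finding potentials for which a fractional Schr\"odinger operator has a ground state of arbitrarily high multiplicity. For this we use the idea of transversal multiplicities, due to Arnold and Colin de Verdi\`ere \cite{CdV}.

The paper is organized as follows. Section \ref{s2} contains the definitions and a product formula. Indecomposability is proved in Section \ref{s3}. The convolution powers of the Rosenblatt field are determined in Section \ref{s4}. Section \ref{s5} treats its two- and three-dimensional distributions. Appendices A and B contain the spectral construction needed in Section \ref{s4}.

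All random variables are real. The letters $c$ and $C$ stand for positive constants, which may change from line to line.

\section{Hermite fields and related results}\label{s2}

For $0<\alpha<d$, put $K(x)=\|x\|^{-\alpha}$ and $\beta=d-\alpha$. Let $\cK_\alpha$ be the integral operator with kernel $K(x-y)$. On $L^2(D)$ it is compact, non-negative and injective, and it is Hilbert--Schmidt when $\alpha<d/2$. We write $\widehat f(\xi)=\int e^{\mathrm{i}\langle x,\xi\rangle}f(x)\,dx$. The spectral measure of $K$ is
\[
G_\alpha(d\xi)=\frac{\Gamma(\beta/2)}{2^\alpha\pi^{d/2}\Gamma(\alpha/2)}\,\frac{d\xi}{\|\xi\|^{d-\alpha}} .
\]
For $j\alpha<d$, its $j$-fold convolution is $G_{j\alpha}$. We set $G_0=\delta_0$.

Let $Z$ be the Gaussian random spectral measure with control measure $G_\alpha$. For $1\le j<d/\alpha$, and $f$ bounded and measurable with bounded support, define
\begin{equation}\label{Sj}
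S_j(f)=\int''_{\R^{jd}}\widehat f(\xi_1+\dots+\xi_j)\,Z(d\xi_1)\cdots Z(d\xi_j),\qquad S_j(D)=S_j(1_D)
\end{equation}
(see \cite{Major}). Then $\E S_j(f)S_j(g)=j!\langle f,\cK_{j\alpha}g\rangle$. The field $S_1$ is Gaussian, and $S_j$ is its $j$th Wick power. In particular, $S_j$ is measurable with respect to $S_1$.

\begin{definition}
A \emph{field} is a family of random variables indexed by domains. It is \emph{degenerate} if each of these variables is almost surely constant. It is \emph{indecomposable} if, whenever it has the law of a sum of two independent fields, one of them is degenerate. It is \emph{$n$-divisible} if it has the law of a sum of $n$ independent and identically distributed fields, and \emph{infinitely divisible} if this holds for every $n$.
\end{definition}

\subsection*{The Rosenblatt field as a quadratic form}
Let $\cH$ be the real Hilbert space of Fourier transforms $u$ of the measures $h(\xi)G_\alpha(d\xi)$, where $h\in L^2(G_\alpha)$ is Hermitian, with $\|u\|=\|h\|_{L^2(G_\alpha)}$. This is the homogeneous Sobolev space of order $\beta/2$:
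\[
\|u\|^2=c\int\|\xi\|^\beta|\widehat u(\xi)|^2\,d\xi .
\]
The restriction map $\iota_D:\cH\to L^2(D)$ satisfies $\iota_D\iota_D^*=\cK_\alpha$. Define $M_f$ on $\cH$ by
\[
\langle u,M_fv\rangle=\int fuv\,dx,
\]
and put $M_D=M_{1_D}=\iota_D^*\iota_D$. These operators are compact for all $0<\alpha<d$. For $\alpha<d/2$ they are Hilbert--Schmidt, and
\begin{equation}\label{quad}
S_2(f)=\sum_{i,j}\langle e_i,M_fe_j\rangle(\eta_i\eta_j-\delta_{ij}),
\end{equation}
where $(e_i)$ is an orthonormal basis of $\cH$ and the $\eta_i$ are independent standard normal variables, the same for every $f$.

\begin{definition}
Let $\theta>0$. A field $X$ is a \emph{convolution power of order $\theta$} of $S_2$ if, for every finite sum $f=\sum z_i1_{D_i}$,
\begin{equation}\label{power}
\sum_i z_iX(D_i)\overset{d}{=}\sum_j\lambda_j(M_f)(\chi^2_{\theta,j}-\theta).
\end{equation}
Here $\lambda_j(M_f)$ are the eigenvalues of $M_f$, and the $\chi^2_{\theta,j}$ are independent gamma variables with shape $\theta/2$ and scale $2$.
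\end{definition}

By (\ref{quad}), this says that the continuous logarithm of every joint characteristic function of $S_2$ is multiplied by $\theta$. Hence $S_2$ is $n$-divisible if and only if its power of order $1/n$ exists. Recall the regularized Fredholm determinant $\det_2(I+M)=\prod_j(1+\lambda_j(M))e^{-\lambda_j(M)}$. From (\ref{power}),
\begin{equation}\label{lap}
\E\exp\Big(-\frac12\sum_i z_iX(D_i)\Big)={\det}_2(I+M_f)^{-\theta/2}\qquad\text{if } I+M_f>0 .
\end{equation}

\subsection*{Products at short distances}
Let $q\alpha<d$ and $0\le a,b\le q$. Let $k(x,y)$ be continuous, with compact support in $\{x\ne y\}$. Denote by $W_{a,b}(k)$ the multiple integral of order $a+b$ with kernel
\[
\widehat k(\xi_1+\dots+\xi_a,\ \xi_{a+1}+\dots+\xi_{a+b}),
\]
with $W_{0,0}(k)=\int k$. Then
\begin{equation}\label{Wb}
\E W_{a,b}(k)^2\le(a+b)!\,I_{a,b}(k),\qquad I_{a,b}(k)=\iint|\widehat k(\xi,\zeta)|^2\,G_{a\alpha}(d\xi)\,G_{b\alpha}(d\zeta).
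\end{equation}
Note that $I_{a,b}(k)=\langle k,(\cK_{a\alpha}\otimes\cK_{b\alpha})k\rangle$. For $a,b\ge1$, put
\begin{equation}\label{prod}
P_{a,b}(k)=\sum_{r=0}^{a\wedge b}r!\binom ar\binom br W_{a-r,b-r}\big(k(x,y)K(x-y)^r\big).
\end{equation}
By the product formula for multiple integrals,
\begin{equation}\label{tens}
P_{a,b}(f\otimes g)=S_a(f)S_b(g)
\end{equation}
for continuous $f,g$ with disjoint compact supports. Every $k$ as above is a uniform limit of finite sums of such products, supported in a fixed compact subset of $\{x\ne y\}$. By (\ref{Wb}), $P_{a,b}$ converges in $L^2$ along such an approximation.

Fix $w\in C_c^\infty(\R^d)$. For $\kappa\in C_c^\infty(\R^d\setminus\{0\})$ and $\varepsilon>0$, let
\[
k_\varepsilon(x,y)=w(y)\,\varepsilon^{-d}\kappa((x-y)/\varepsilon).
\]
Write $W^\varepsilon_{a,b}(\kappa)=W_{a,b}(k_\varepsilon)$ and $P^\varepsilon_{a,b}(\kappa)=P_{a,b}(k_\varepsilon)-\E P_{a,b}(k_\varepsilon)$. Since $K$ is homogeneous,
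\begin{equation}\label{ope}
P^\varepsilon_{a,b}(\kappa)=\sum_{r\le a\wedge b,\ 2r<a+b}r!\binom ar\binom br\varepsilon^{-r\alpha}\,W^\varepsilon_{a-r,b-r}(\kappa K^r).
\end{equation}

\begin{lemma}\label{l1}
Let $q\alpha<d$, $0\le a,b\le q$ and $1\le n\le q$. As $\varepsilon\to0$:
\begin{itemize}
\item[(i)] If $a+b=n$, then $W^\varepsilon_{a,b}(\kappa)\to(\int\kappa)S_n(w)$ in $L^2$. For $a=0$, there is equality for every $\varepsilon$.
\item[(ii)] If $a,b\ge1$ and $a+b>n$, then $\varepsilon^{(a+b-n)\alpha}I_{a,b}(k_\varepsilon)\to0$. Hence $\varepsilon^{(a+b-n)\alpha/2}W^\varepsilon_{a,b}(\kappa)\to0$ in $L^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\widehat{k_\varepsilon}(\xi,\zeta)=\widehat w(\xi+\zeta)\widehat\kappa(\varepsilon\xi)$, so (i) follows by dominated convergence. For (ii), the rapid decay of $\widehat w$ gives
\[
\int|\widehat w(\xi+\zeta)|^2\,G_{b\alpha}(d\zeta)\le C(1+\|\xi\|)^{b\alpha-d}.
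\]
With $\gamma=(a+b-n)\alpha>0$, it follows that
\[
\varepsilon^\gamma I_{a,b}(k_\varepsilon)\le C\varepsilon^\gamma+C\int_{\|\xi\|>1}\|\varepsilon\xi\|^\gamma|\widehat\kappa(\varepsilon\xi)|^2\,\|\xi\|^{n\alpha-2d}\,d\xi .
\]
The factor $\|\varepsilon\xi\|^\gamma|\widehat\kappa(\varepsilon\xi)|^2$ is uniformly bounded and tends to zero pointwise. Since $n\alpha<d$, dominated convergence applies.
\end{proof}

\section{Indecomposability for Hermite rank at least three}\label{s3}

\begin{theorem}\label{t1}
Let $d\ge1$, $q\ge3$ and $0<\alpha<d/q$. Then $S_q$ is indecomposable. The same is true of its restriction to the domains, or to the rectangles, contained in any non-empty open set $O\subseteq\R^d$. In particular, every Hermite process of order $q\ge3$ is indecomposable.
\end{theorem}

\begin{proof}
All test functions below are supported in $O$. Suppose that $S_q$ has the law of $X'+X''$, with $X'$ and $X''$ independent. By independence, the summands have moments of all orders, and we may center them. For $f=\sum z_i1_{D_i}$, the variance of $\sum z_iX'(D_i)$ is at most that of $S_q(f)$, and likewise for $X''$. Both fields therefore extend linearly and continuously to all test functions, and are determined by their values on countably many rectangles. Using a regular conditional distribution, we may then define them on the same probability space as $Z$, with $S_q=X'+X''$.

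Let $\cF'$ and $\cF''$ be the independent $\sigma$-fields generated by $X'$ and $X''$. The subspace $L^2(\cF')+L^2(\cF'')$ is closed. Let $\Pi$ be the orthogonal projection onto its orthogonal complement. We say that $S_a$ \emph{splits} if $\Pi S_a(w)=0$ for all $w\in C_c^\infty(O)$. In that case $S_a=S_a'+S_a''$, where $S_a'=\E[S_a\mid\cF']$ and $S_a''=\E[S_a\mid\cF'']$. On any bounded open set $U\subseteq O$, the covariance operators of these two fields satisfy
\begin{equation}\label{cov}
C_a'+C_a''=a!\,\cK_{a\alpha},\qquad C_a',C_a''\ge0 .
\end{equation}
By assumption, $S_q$ splits.

If $S_a$ and $S_b$ split, then
\[
\Pi\big(S_a(f)S_b(g)\big)=S_a'(f)S_b''(g)+S_a''(f)S_b'(g).
\]
The two terms have covariance operators $C_a'\otimes C_b''$ and $C_a''\otimes C_b'$. By (\ref{cov}), each is at most $a!\,b!\,\cK_{a\alpha}\otimes\cK_{b\alpha}$. From (\ref{tens}) we obtain $\E(\Pi P_{a,b}(k))^2\le4\,a!\,b!\,I_{a,b}(k)$. Lemma \ref{l1}(ii) now gives
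\begin{equation}\label{mixed}
\varepsilon^{(a+b-n)\alpha/2}\,\Pi P^\varepsilon_{a,b}(\kappa)\to0,\qquad 1\le n\le q,\quad n<a+b .
\end{equation}
For $a=b$ we also have the identity
\begin{equation}\label{exact}
\E(\Pi P_{a,a}(k))^2=\Tr(AC_a'AC_a''),
\end{equation}
where $k$ is supported in $U\times U$ and $A$ is the operator with kernel $k(x,y)+k(y,x)$.

In Steps 1--3, we fix $\kappa\ge0$ with $\int\kappa=1$. Limits of random variables are taken in $L^2$.

\medskip
\noindent\emph{Step 1: $S_2$ and $S_{q-2},S_{q-4},\dots$ split.}
By (\ref{ope}) and Lemma \ref{l1} with $n=2$,
\[
\varepsilon^{(q-1)\alpha}P^\varepsilon_{q,q}(\kappa)\to C\,S_2(w).
\]
Applying $\Pi$ and using (\ref{mixed}), we see that $S_2$ splits. Next, let $3\le j\le q$. Taking $n=j-2$, we get
\[
\varepsilon^{2\alpha}P^\varepsilon_{2,j}(\kappa)\to C\,S_{j-2}(w).
\]
By (\ref{mixed}) again, $S_{j-2}$ splits whenever $S_j$ does.

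Put $a=1$ if $q$ is odd, and $a=2$ if $q$ is even. Then $2a\le q$, and both $S_a$ and $S_{2a}$ split.

\medskip
\noindent\emph{Step 2: $\Pi P^\varepsilon_{a,a}(\kappa)\to0$.}
For $a=1$, this follows from $P^\varepsilon_{1,1}(\kappa)\to S_2(w)$. For $a=2$, equation (\ref{ope}) gives
\begin{align*}
P^\varepsilon_{2,2}(\kappa)&=W^\varepsilon_{2,2}(\kappa)+4\varepsilon^{-\alpha}W^\varepsilon_{1,1}(\kappa K),\\
\varepsilon^{2\alpha}P^\varepsilon_{4,4}(\kappa K^{-2})&=\varepsilon^{2\alpha}W^\varepsilon_{4,4}(\kappa K^{-2})+16\,\varepsilon^{\alpha}W^\varepsilon_{3,3}(\kappa K^{-1})\\
&\qquad+72\,W^\varepsilon_{2,2}(\kappa)+96\,\varepsilon^{-\alpha}W^\varepsilon_{1,1}(\kappa K).
\end{align*}
The divergent terms are proportional. By Lemma \ref{l1} with $n=4$,
\[
P^\varepsilon_{2,2}(\kappa)-\frac{\varepsilon^{2\alpha}}{24}P^\varepsilon_{4,4}(\kappa K^{-2})\to-2S_4(w).
\]
Apply $\Pi$. The right-hand side vanishes because $S_4$ splits, and the second term on the left tends to zero by (\ref{mixed}).

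\medskip
\noindent\emph{Step 3: one of $S_a'$ and $S_a''$ vanishes.}
Let $w\in C_c^\infty(U)$. The operators $A_\varepsilon$ associated with $k_\varepsilon$ in (\ref{exact}) are uniformly bounded on $L^2(U)$, and converge strongly to multiplication by $2w$. Since $2a\alpha<d$, the operator $\cK_{a\alpha}$ is Hilbert--Schmidt. By (\ref{cov}), so are $C_a'$ and $C_a''$. We may thus pass to the limit in (\ref{exact}), and Step 2 yields
\[
\big\|(C_a')^{1/2}\,w\,(C_a'')^{1/2}\big\|_{\mathrm{HS}}^2=\Tr(wC_a'wC_a'')=0 .
\]
Hence $\int w\,(C_a'u)(C_a''v)\,dx=0$ for all such $w$ and all $u,v\in L^2(U)$. That is, $(C_a'u)(C_a''v)=0$ almost everywhere.

Letting $u$ and $v$ run over a countable dense set, we find a measurable partition $U=U'\cup U''$ such that the range of $C_a'$ lies in $L^2(U')$ and the range of $C_a''$ lies in $L^2(U'')$. By (\ref{cov}),
\[
a!\int_{U'}\int_{U''}K(x-y)^a\,dy\,dx=\langle C_a'1_{U'},1_{U''}\rangle+\langle1_{U'},C_a''1_{U''}\rangle=0 .
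\]
As $K>0$, one of $U'$ and $U''$ is null. So one of the two covariance operators vanishes on $U$. Exhausting $O$ by an increasing sequence of sets $U$, and relabelling if necessary, we conclude that $S_a''=0$.

\medskip
\noindent\emph{Step 4: $X''=0$.}
If $a=1$, then $S_1$ is $\cF'$-measurable. So is its Wick power $S_q$, since $S_q(w)$ is a limit of polynomials in the values of $S_1$ near the support of $w$. Therefore $X''=\E[S_q\mid\cF'']=0$.

If $a=2$, choose $\kappa$ with $\int\kappa K=1$ and $\int\kappa K^2=0$. The term $r=2$ in the expansion (\ref{ope}) of $P^\varepsilon_{2,q}(\kappa)$ then vanishes, by Lemma \ref{l1}(i). Taking $n=q$, we obtain
\[
\varepsilon^\alpha P^\varepsilon_{2,q}(\kappa)\to2q\,S_q(w).
\]
Since $S_2=S_2'$ is centered and independent of $\cF''$,
\[
\E[S_2(f)S_q(g)\mid\cF'']=\E[S_2'(f)X'(g)]
\]
is a constant. Thus $\E[P^\varepsilon_{2,q}(\kappa)\mid\cF'']=0$, and $X''(w)=\E[S_q(w)\mid\cF'']=0$.
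\end{proof}

\section{Convolution powers of the Rosenblatt field}\label{s4}

For $q=2$ the preceding argument stops after Step 1, and the answer depends on the order $\beta=d-\alpha$ of the Riesz potential. We need one spectral notion. For a finite-dimensional Euclidean space $E$, let $\Sym(E)$ be the space of symmetric operators on $E$.

\begin{definition}\label{d3}
Let $z\mapsto Q(z)$ be a $C^1$ map from an open subset of $\R^k$ to the bounded self-adjoint operators on a real Hilbert space. It has \emph{property $\Tn$} if there is a point $z_*$ such that:
\begin{itemize}
\item[(a)] the kernel $E$ of $Q(z_*)$ has dimension $n$, and $Q(z_*)\ge c>0$ on $E^\perp$;
\item[(b)] the compressions to $E$ of the partial derivatives $\partial_jQ(z_*)$ span $\Sym(E)$.
\end{itemize}
\end{definition}

\begin{proposition}\label{p1}
Let $0<\alpha<d-2$. For every $n\ge1$ there are domains $D_1,\dots,D_k$ such that the family $I+\sum_jz_jM_{D_j}$, acting on $\cH$, has property $\Tn$.
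\end{proposition}

The proof is given in Appendix B. We also use Gindikin's theorem \cite{Gindikin} (see also \cite{PR}): for $\theta>0$, the function $A\mapsto\det(I+A)^{-\theta/2}$, $A>-I$, is the Laplace transform of a probability measure on $\Sym(\R^n)$ if and only if $\theta$ is an integer or $\theta>n-1$.

When $\beta\le2$, let $p_t$ be the transition density of the isotropic $\beta$-stable process in $\R^d$. This process is transient, and we normalize time so that $\int_0^\infty p_t\,dt=K$. Let $\mathrm{P}^t_x$ be the law of its bridge from $x$ to $x$ of duration $t$. The loop measure, and the occupation functional of a loop $\omega$ of duration $t$, are
\[
\mu=\int_0^\infty\frac{dt}{t}\int_{\R^d}p_t(0)\,\mathrm{P}^t_x\,dx,\qquad\ell_f(\omega)=\int_0^tf(\omega_s)\,ds .
\]

\begin{theorem}\label{t2}
Let $0<\alpha<d/2$ and $\theta>0$.
\begin{itemize}
\item[(i)] If $\alpha<d-2$, the convolution power of order $\theta$ of $S_2$ exists if and only if $\theta$ is an integer.
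\item[(ii)] If $\alpha\ge d-2$, it exists for every $\theta$. It is given by the compensated integral
\begin{equation}\label{soup}
X(D)=2\int\ell_{1_D}\,d\Big(\mathcal{N}-\frac\theta2\mu\Big),
\end{equation}
where $\mathcal{N}$ is a Poisson random measure with intensity $\theta\mu/2$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Integer powers are sums of independent copies. Conversely, let $X$ be a power of order $\theta$, and fix $n>\theta+1$. Take $D_1,\dots,D_k$ from Proposition \ref{p1}, with $z_*$ and $E$ as in Definition \ref{d3}. Put $M(z)=\sum z_jM_{D_j}$ and $\mathbf{X}=(X(D_1),\dots,X(D_k))$. By (b), there is a linear map $A\mapsto z(A)$ from $\Sym(E)$ to $\R^k$ such that the compression of $M(z(A))$ to $E$ is $A$.

Let $A>0$, and write $I+M(z_*+\varepsilon z(A))$ in blocks with respect to $E\oplus E^\perp$. The first diagonal block is $\varepsilon A$, and the off-diagonal blocks are $O(\varepsilon)$. The second diagonal block differs by $O(\varepsilon)$, in Hilbert--Schmidt norm, from a fixed positive invertible operator. The Schur complement on $E$ is therefore $\varepsilon A+O(\varepsilon^2)$. So the operator is positive for small $\varepsilon>0$, and the block factorization of the determinant gives
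\begin{equation}\label{detlim}
\varepsilon^{-n}{\det}_2\big(I+M(z_*+\varepsilon z(A))\big)\to c\det A,
\end{equation}
with $c>0$ independent of $A$.

Let $\mathrm{P}_\varepsilon$ be the probability measure with density proportional to
\[
\exp\big(-\tfrac12\langle z_*+\varepsilon z(I),\mathbf{X}\rangle\big).
\]
This variable is integrable by (\ref{lap}). Define a random element $\Xi_\varepsilon$ of $\Sym(E)$ by $\Tr(A\Xi_\varepsilon)=\frac\varepsilon2\langle z(A),\mathbf{X}\rangle$ for all $A\in\Sym(E)$. By (\ref{lap}) and (\ref{detlim}), for every $A>-I$,
\[
\E_\varepsilon e^{-\Tr(A\Xi_\varepsilon)}=\left[\frac{\det_2(I+M(z_*+\varepsilon z(I+A)))}{\det_2(I+M(z_*+\varepsilon z(I)))}\right]^{-\theta/2}\longrightarrow\det(I+A)^{-\theta/2}.
\]
By the continuity theorem for moment generating functions, the limit is the Laplace transform of a probability measure. Since $\theta<n-1$, Gindikin's theorem shows that $\theta$ is an integer.

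\medskip
(ii) We follow the moment computation of \cite{LeJan,LMR}. Let $m\ge2$, and write $\ell_f^m$ as $m!$ times an integral over $0<s_1<\dots<s_m<t$. Introduce the gaps $u_i=s_{i+1}-s_i$ for $i<m$, and $u_m=t-s_m+s_1$. Integrating over the base point of the loop, and over $s_1\in(0,u_m)$, we get
\[
\int\ell_f^m\,d\mu=m!\int_{(0,\infty)^m}\frac{u_m}{u_1+\dots+u_m}\int_{\R^{md}}\prod_{i=1}^mf(x_i)\,p_{u_i}(x_{i+1}-x_i)\,dx\,du,
\]
where $x_{m+1}=x_1$. The inner integral is invariant under cyclic permutations of the $u_i$, so the fraction can be replaced by $1/m$. Hence
\[
\int\ell_f^m\,d\mu=(m-1)!\int\prod_{i=1}^mf(x_i)K(x_{i+1}-x_i)\,dx=(m-1)!\,\Tr M_f^m .
\]
The same computation for $|f|$ gives absolute convergence, with the bound $(m-1)!\,\|M_{|f|}\|_{\mathrm{HS}}^m$. Thus (\ref{soup}) is well defined. For $f=\sum z_i1_{D_i}$, the centered variable $\sum z_iX(D_i)$ has cumulants $\theta\,2^{m-1}(m-1)!\,\Tr M_f^m$. These are the cumulants of the right-hand side of (\ref{power}). That variable has a finite moment generating function near zero, so its cumulants determine its law.
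\end{proof}

Theorems \ref{t1} and \ref{t2} give the following dichotomy.

\begin{corollary}
Let $q\ge2$ and $0<\alpha<d/q$. The field $S_q$ is infinitely divisible if $q=2$ and either $d\le2$, or $d=3$ and $\alpha\ge1$. In every other case it is not $n$-divisible for any $n\ge2$.
\end{corollary}

\begin{remark}
For $d=1$, the order $\beta=1-\alpha$ equals the self-similarity index $H$. Up to a constant factor, the Rosenblatt process at time $t$ is thus the compensated total time spent in $(0,t)$ by a Poisson system of $H$-stable loops.
\end{remark}

\begin{remark}
We do not decide whether $S_2$ is indecomposable for $\alpha<d-2$. Note also that Theorem \ref{t1} concerns the field, and makes no assertion about a single variable $S_q(D)$.
\end{remark}

\section{Properties of the two- and three-dimensional distributions}\label{s5}

This section determines how far the properties found in \cite{LRT} for one domain extend to several. We use the following theorem of Hein\"avaara \cite[Theorem 1.4]{Hein}. For any two Hermitian matrices $A_1,A_2$ of the same size, there is a positive measure $\rho$ on $\R^2$ such that, for all $z\in\R^2$,
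\begin{equation}\label{hein}
\Tr(Hg)(z_1A_1+z_2A_2)=\int g(\langle z,y\rangle)\,\rho(dy),\qquad Hg(x)=\int_0^1g(tx)\frac{1-t}{t}\,dt,
\end{equation}
whenever $g(x)/x$ is locally integrable.

\begin{theorem}\label{t3}
Let $0<\alpha<d/2$.
\begin{itemize}
\item[(i)] For any two domains, $(S_2(D_1),S_2(D_2))$ is infinitely divisible.
\item[(ii)] If $\alpha<d-2$, there are three balls for which $(S_2(D_1),S_2(D_2),S_2(D_3))$ is not infinitely divisible.
\item[(iii)] If $D_1$ and $D_2$ are unit balls sufficiently far apart, $(S_2(D_1),S_2(D_2))$ is not self-decomposable. In particular, it is not in the Thorin class of $\R^2$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Infinite divisibility is preserved by weak limits. By (\ref{quad}), it suffices to consider two centered quadratic forms in finitely many standard normal variables, with symmetric matrices $A_1,A_2$. The logarithm of their characteristic function is $\frac12\Tr\psi(2z_1A_1+2z_2A_2)$, where $\psi(x)=-\log(1-\mathrm{i}x)-\mathrm{i}x$. Put $g_v(x)=e^{\mathrm{i}vx}-1-\mathrm{i}vx$. Since $\int_u^\infty(v-u)e^{-v}dv=e^{-u}$,
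\[
\psi(x)=\int_0^\infty g_u(x)\frac{e^{-u}}{u}\,du=\int_0^\infty Hg_v(x)\,ve^{-v}\,dv .
\]
By (\ref{hein}), the logarithm equals
\[
\frac12\int_0^\infty\!\!\int g_v(2\langle z,y\rangle)\,\rho(dy)\,ve^{-v}\,dv .
\]
Taking $g(x)=x^2$ in (\ref{hein}) shows that $\int\|y\|^2\rho(dy)<\infty$. So this is a L\'evy--Khintchine representation.

\medskip
We next derive an identity needed for (ii) and (iii). For a domain $D$ and $t\ge0$,
\[
(I+tM_D)^{-1}=I-t\,\iota_D^*(I+t\cK_\alpha)^{-1}\iota_D .
\]
For any domain $U$, the operator $\iota_U(I+tM_D)^{-1}\iota_U^*$ therefore has the kernel
\[
\Gamma^D_t(x,y)=K(x-y)-t\big\langle K(x-\cdot),(I+t\cK_\alpha)^{-1}K(y-\cdot)\big\rangle_{L^2(D)} .
\]
Since $K$ is locally square integrable, this kernel is continuous in $(t,x,y)$ for $x\ne y$.

Suppose that a vector $(S_2(D_i))_i$ is infinitely divisible. By (\ref{power}), its coordinates have no Gaussian part and no negative jumps. The same is then true of the vector, so its L\'evy measure $\nu$ is carried by the positive orthant. Differentiate the logarithm of (\ref{lap}), with $\theta=1$, in $z_i$ and $z_j$ at a point $z\ge0$ with $\sum z_l1_{D_l}=t1_D$. This gives
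\begin{equation}\label{second}
\int v_iv_j\,e^{-\langle z,v\rangle/2}\,\nu(dv)=2\int_{D_i}\int_{D_j}\Gamma^D_t(x,y)^2\,dy\,dx .
\end{equation}

\medskip
(ii) Suppose that every triple of balls gives an infinitely divisible vector. Apply (\ref{second}) with $D_1=D$, $z=(t,0,0)$ and $(i,j)=(2,3)$, and shrink $D_2,D_3$ to distinct points $x,y$. We find that $\Gamma^D_t(x,y)^2$ is non-increasing in $t$. Since $\Gamma^D_t(x,y)$ is continuous in $t$ and positive at $t=0$, it cannot become negative. Hence $\Gamma^D_1\ge0$ for every ball $D$.

For $f\in C_c^\infty(\R^d)$,
\[
\iint f(x)\Gamma^D_1(x,y)f(y)\,dx\,dy=\max_{u\in\cH}\Big(2\int fu-\|u\|^2-\int_Du^2\Big).
\]
As $D\uparrow\R^d$, the maximum decreases to the corresponding maximum with $D=\R^d$. To see this, take a weak limit point of the maximizers and use lower semicontinuity. The limit equals
\[
(2\pi)^{-d}\int\frac{|\widehat f(\xi)|^2}{1+c\|\xi\|^\beta}\,d\xi .
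\]
By polarization, the associated bilinear form is non-negative on pairs of non-negative functions. So $(1+c\|\xi\|^\beta)^{-1}$ is the Fourier transform of a positive measure, and hence a characteristic function. This is impossible for $\beta>2$, because a characteristic function equal to $1+o(\|\xi\|^2)$ at the origin is constant.

\medskip
(iii) Let the centers be at distance $R>2$, and put $D=D_1\cup D_2$. By (i) and (\ref{second}),
\[
h_R(t):=\int(tv_1)(tv_2)\,e^{-t(v_1+v_2)/2}\,\nu(dv)=2t^2\int_{D_1}\int_{D_2}\Gamma^D_t(x,y)^2\,dy\,dx .
\]
If the vector is self-decomposable, the image of $\nu$ under $v\mapsto bv$ is at most $\nu$ for $0<b<1$ (see \cite[Section 15]{Sato}). Then $h_R$ is non-decreasing.

On $L^2(D)$, the kernel $\Gamma^D_t$ represents $t^{-1}[I-(I+t\cK_\alpha)^{-1}]$. The blocks of $\cK_\alpha$ between the two balls are $R^{-\alpha}(1\otimes1+o(1))$ in Hilbert--Schmidt norm. Let $(\lambda_j,\phi_j)$ be the normalized eigenpairs of $\cK_\alpha$ on the unit ball $\cB$. The resolvent identity gives, for fixed $t>0$,
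\[
\lim_{R\to\infty}R^{2\alpha}h_R(t)=2h(t)^2,\qquad h(t)=\sum_j\frac{t\,\langle1,\phi_j\rangle^2}{(1+t\lambda_j)^2}>0 .
\]
Choose $u\in C_c^\infty(\R^d)$ equal to one on $\cB$. The vectors $\lambda_j^{-1/2}\iota_\cB^*\phi_j$ are orthonormal in $\cH$, so $\sum_j\langle1,\phi_j\rangle^2/\lambda_j\le\|u\|^2$. Since $t/(1+t\lambda_j)^2\le1/\lambda_j$, dominated convergence yields $h(t)\to0$ as $t\to\infty$. Fix $t>1$ with $h(t)<h(1)$. Then $h_R(t)<h_R(1)$ for all large $R$, which proves (iii).
\end{proof}

\begin{remark}
The proof of (i) applies to any two variables in the second Wiener chaos. Hein\"avaara's theorem thus answers the question raised in \cite{BPR}. Part (iii) includes $d=1$. The Thorin property of the Rosenblatt process studied in \cite{MT} therefore holds for linear combinations of its values, but not in general for their joint laws.
\end{remark}

\section{Appendices}

\section*{Appendix A}

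We collect the perturbation properties of $\Tn$; compare \cite{CdV}.

\begin{lemma}\label{l2}
\begin{itemize}
\item[(i)] Property $\Tn$ is unaffected by a congruence $Q(z)\mapsto V(z)^*Q(z)V(z)$, with $V$ invertible and $C^1$, and by adding a uniformly positive direct summand. If $Q\circ\gamma$ has the property for an affine map $\gamma$, then so does $Q$.
\item[(ii)] Suppose that $Q$ has property $\Tn$ at $z_*$, and that $Q_N\to Q$ in $C^1$ near $z_*$. Then, for large $N$, $Q_N$ has property $\Tn$ at some point $z_N\to z_*$.
\item[(iii)] Let $L_N\ge0$ be bounded operators, on spaces that may depend on $N$, with kernels $F_N$ of a fixed finite dimension. Suppose that $L_N\ge g_N\to\infty$ on $F_N^\perp$. Let $R_N(z)$ be affine self-adjoint families with uniformly bounded coefficients. Suppose that the matrices of their compressions to $F_N$, in some orthonormal bases, converge to a family with property $\Tn$. Then $L_N+R_N(z)$ has property $\Tn$ for large $N$.
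\end{itemize}
\end{lemma}

\begin{proof}
(i) The terms containing a derivative of $V$ vanish when compressed to the kernel. The other assertions are immediate.

It follows that, if one diagonal block of $Q(z)$ is uniformly positive, then $Q$ has the property at a point if and only if the Schur complement on the other block has it there.

(ii) Take Schur complements on $E=\ker Q(z_*)$. That of $Q$ vanishes at $z_*$, and by (b) it is a submersion into $\Sym(E)$ there. Those of $Q_N$ converge to it in $C^1$ near $z_*$. By the implicit function theorem, they have zeros $z_N\to z_*$ at which they are submersions.

(iii) On bounded sets of $z$, the block on $F_N^\perp$ is at least $g_N-C$. The Schur complement on $F_N$ thus differs from the compression of $R_N(z)$ by $O(1/g_N)$ in $C^1$. Now apply (ii).
\end{proof}

\section*{Appendix B}

We first prove a discrete version of Proposition \ref{p1}. It rests on the fact that a long chain of sites with repulsive couplings has a simple ground state, whose local average can be prescribed with either sign.

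\begin{lemma}\label{l3}
Let $p\ge5$ and $n\ge1$. There is a finite set $\Lambda\subset\mathbb{Z}$ such that the family of matrices with off-diagonal entries $|x-y|^{-p}$ and free diagonal entries $z_x$, $x,y\in\Lambda$, has property $\Tn$.
\end{lemma}

\begin{proof}
\emph{A model matrix.} Let $m=n(n+1)/2$. Choose $v_1,\dots,v_m\in\R^n$ such that the matrices $v_iv_i^{\top}$ form a basis of $\Sym(\R^n)$. The space
\[
E=\{(\langle v_i,y\rangle)_{i\le m}:\ y\in\R^n\}\subseteq\R^m
\]
has dimension $n$, and the squared coordinates span the quadratic forms on it. Let $J$ be the orthogonal projection onto $E^\perp$. Then $J+\diag(z)$ has property $\Tn$ at $z=0$.

\medskip
\emph{Choice of profiles.} Let $I_i=[2i,2i+1]$. We claim that there are non-zero continuous functions $\tau_i$ on $I_i$, with $|\tau_i|\le1/3$, and a constant $c_0>0$, such that
\begin{equation}\label{prof}
\int_{I_i}\int_{I_j}\frac{\tau_i(s)\tau_j(t)}{|s-t|^p}\,dt\,ds=c_0J_{ij},\qquad i\ne j .
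\end{equation}
Take $c_0=1$ first, and ignore the bound. Suppose that $\tau_1,\dots,\tau_{j-1}$ have been chosen. The functions $t\mapsto\int_{I_i}\tau_i(s)(t-s)^{-p}ds$, $i<j$, are linearly independent on $I_j$. Indeed, a linear relation with coefficients $b_i$ extends analytically to all $t\ge2j$. Expanding at infinity shows that every moment of $\sum b_i\tau_i1_{I_i}$ vanishes, so all $b_i$ are zero.

Thus (\ref{prof}) imposes finitely many independent linear conditions on $\tau_j$, and a non-zero solution exists. Multiplying all the $\tau_i$ by a small constant proves the claim.

\medskip
\emph{Chains.} For large $N$, put
\[
\Lambda_i=\{2iN,\dots,(2i+1)N-1\},\qquad u_i(x)=(-1)^x+\tau_i(x/N),\quad x\in\Lambda_i .
\]
Then $2/3\le|u_i|\le4/3$. Let $L^{(i)}$ be the matrix on $\Lambda_i$ with off-diagonal entries $|x-y|^{-p}$, and with the diagonal chosen so that $L^{(i)}u_i=0$. For any vector $w$,
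\[
\langle u_iw,L^{(i)}(u_iw)\rangle=-\sum_{x<y}\frac{u_i(x)u_i(y)}{|x-y|^p}(w_x-w_y)^2 .
\]
Put $\Delta=\sum_x(w_{x+1}-w_x)^2$. Terms at odd distance are non-negative, and those at distance one contribute at least $\frac49\Delta$. Terms at an even distance $l$ contribute at least $-\frac{16}{9}l^{2-p}\Delta$. Since $\sum_{l\ \mathrm{even}}l^{2-p}\le\zeta(3)/8<1/6$, the whole sum is at least $\frac{4}{27}\Delta$.

The squared distance from $u_iw$ to $\R u_i$ is at most $\frac{16}{9}N^2\Delta$. Consequently,
\begin{equation}\label{gap}
L^{(i)}\ge\frac{1}{12N^2}\quad\text{on }u_i^\perp .
\end{equation}

\medskip
\emph{Coupling the chains.} Let $\Lambda=\bigcup_i\Lambda_i$. Let $B_N$ have entries $|x-y|^{-p}$ for $x,y$ in different chains, and zero otherwise. Then $\|B_N\|\le mN^{1-p}$. We apply Lemma \ref{l2}(iii) to
\[
L_N=N^{p-1}\bigoplus_iL^{(i)},\qquad R_N(z)=N^{p-1}B_N+\sum_iz_i\diag(1_{\Lambda_i}).
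\]
By (\ref{gap}), we can take $g_N=N^{p-3}/12$.

The signed measures $N^{-1}\sum_xu_i(x)\delta_{x/N}$ have bounded variation and converge weakly to $\tau_i(s)\,ds$. Also, $N^{-1}\|u_i\|^2\to\sigma_i^2:=1+\int\tau_i^2$. By (\ref{prof}), in the basis $u_i/\|u_i\|$, the compression of $R_N(z)$ converges to the matrix with diagonal entries $z_i$ and off-diagonal entries $c_0J_{ij}/(\sigma_i\sigma_j)$. This family has property $\Tn$ by Lemma \ref{l2}(i).

Hence $L_N+R_N(z)$ has the property for large $N$. Its off-diagonal entries are $N^{p-1}|x-y|^{-p}$, and its diagonal is affine in $z$. Lemma \ref{l2}(i) completes the proof.
\end{proof}

\subsection*{Proof of Proposition \ref{p1}}
In Steps 1 and 2 we assume that $2<\beta\le3$, so that $p=d+\beta>5$.

\medskip
\noindent\emph{Step 1: distant balls.}
For a domain $\Omega$, let $\cH_0(\Omega)$ be the closed subspace of functions in $\cH$ that vanish almost everywhere outside $\Omega$. We use two facts about $(-\Delta)^{\beta/2}$. First, since $2<\beta<4$, functions $u,v\in\cH$ supported in disjoint closed balls satisfy
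\begin{equation}\label{cross}
\langle u,v\rangle=c_1\iint\frac{u(x)v(y)}{\|x-y\|^{p}}\,dx\,dy,\qquad c_1>0
\end{equation}
(see \cite[Lemma 3.11]{AJS}). Second, by Boggio's formula, the Dirichlet Green function of the unit ball $\cB$ is strictly positive (see \cite[Theorem 1.4]{AJS}).

By the second fact and the Perron--Frobenius theorem, the minimum $\lambda$ of $\|u\|^2/\int u^2$ over $\cH_0(\cB)$ is attained only at the multiples of one positive function $\varphi$. We normalize it by $\|\varphi\|=1$. As $M_\cB$ is compact,
\[
\|u\|^2-\lambda\int u^2\ge c\|u\|^2\qquad\text{for }u\in\cH_0(\cB),\ u\perp\varphi .
\]

Take $\Lambda$ from Lemma \ref{l3}. For large $R$, let $\cB_x$ be the unit ball with center $(Rx,0,\dots,0)$, $x\in\Lambda$, and put $\Omega=\bigcup_x\cB_x$. Using smooth cut-off functions, one sees that $(u_x)\mapsto\sum u_x$ is an isomorphism from the orthogonal sum $\bigoplus_x\cH_0(\cB_x)$ onto $\cH_0(\Omega)$. On that sum, consider the quadratic forms
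\begin{align*}
&R^p\Big[\Big\|\sum_xu_x\Big\|^2+\sum_x(R^{-p}z_x-\lambda)\int u_x^2\Big]\\
&\qquad=R^p\sum_x\Big(\|u_x\|^2-\lambda\int u_x^2\Big)+\Big[R^p\sum_{x\ne y}\langle u_x,u_y\rangle+\sum_xz_x\int u_x^2\Big].
\end{align*}
The kernel of the first term on the right is spanned by the translates of $\varphi$, and its gap is at least $cR^p$. By (\ref{cross}), the coefficients of the second term are bounded uniformly in $R$. Its compression to that kernel has diagonal entries $z_x/\lambda$, and its off-diagonal entries converge to $c_1(\int\varphi)^2|x-y|^{-p}$.

By Lemmas \ref{l2} and \ref{l3}, the forms $\|u\|^2+\sum_xz_x\int_{\cB_x}u^2$ on $\cH_0(\Omega)$ have property $\Tn$ for large $R$. Fix such an $R$, and let $P_0$ be the orthogonal projection of $\cH$ onto $\cH_0(\Omega)$. Then
\begin{equation}\label{dir}
I+\sum_xz_xP_0M_{\cB_x}P_0\quad\text{has property }\Tn\text{ on }\cH .
\end{equation}

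\medskip
\noindent\emph{Step 2: replacing the Dirichlet condition by a potential.}
Let $U_t=\{\|y\|<t\}\setminus\overline\Omega$ and $V_t=(I+tM_{U_t})^{-1/2}$. These contractions converge strongly to $P_0$ as $t\to\infty$. Indeed, $V_t$ is the identity on $\cH_0(\Omega)=\bigcap_s\ker M_{U_s}$. The vectors $u=M_{U_s}^{1/2}v$ span a dense subspace of its orthogonal complement, and for $t\ge s$ they satisfy
\[
\|V_tu\|^2\le\langle u,(I+tM_{U_s})^{-1}u\rangle\le\|v\|^2/t .
\]
Since $M_{\cB_x}$ is compact, $V_tM_{\cB_x}V_t\to P_0M_{\cB_x}P_0$ in norm. Moreover,
\[
V_t\Big(I+tM_{U_t}+\sum_xz_xM_{\cB_x}\Big)V_t=I+\sum_xz_xV_tM_{\cB_x}V_t .
\]
By (\ref{dir}) and Lemma \ref{l2}, the domains $U_t$ and $\cB_x$, $x\in\Lambda$, have the required property for large $t$. This proves the proposition for $2<\beta\le3$.

\medskip
\noindent\emph{Step 3: the case $\beta>3$.}
Choose the integer $d'$ with $2<d'-\alpha\le3$. Then $d'<d$. Let $\cH'$ and $M'_D$ be the space and the operators associated with $(d',\alpha)$. Steps 1 and 2 used only compactness, not the Hilbert--Schmidt property. They provide domains $D_j\subset\R^{d'}$ such that $I+\sum z_jM'_{D_j}$ has property $\Tn$.

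Since $\alpha<d'$, integrating $G_\alpha$ over its last $d-d'$ coordinates gives the measure $G_\alpha$ of dimension $d'$. Restriction of Schwartz functions to $\R^{d'}\times\{0\}$ therefore extends to a bounded operator $\cT:\cH\to\cH'$ whose adjoint is an isometry. In terms of the functions $h$ that define these spaces, $\cT^*$ regards a function on $\R^{d'}$ as a function on $\R^d$. By Lemma \ref{l2}(i), the family $I+\sum z_j\cT^*M'_{D_j}\cT$ has property $\Tn$.

For $y\in\R^{d-d'}$, let $\Theta_y$ be translation by $(0,y)$. These operators form a strongly continuous unitary group on $\cH$. Let $\cB^\delta$ be the ball of radius $\delta$ about the origin of $\R^{d-d'}$. Testing on Schwartz functions shows that
\[
\frac{1}{|\cB^\delta|}M_{D_j\times\cB^\delta}=\frac{1}{|\cB^\delta|}\int_{\cB^\delta}\Theta_y^*\,\cT^*M'_{D_j}\cT\,\Theta_y\,dy .
\]
Because $\cT^*M'_{D_j}\cT$ is compact, the right-hand side converges to it in norm as $\delta\to0$. By Lemma \ref{l2}(ii), the domains $D_j\times\cB^\delta$ have the required property for small $\delta$. \qed

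\end{document}
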